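# Non-Adaptive Quantitative Group Testing with Pools of Limited Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *quantitative group testing* (QGT), $k$ defective items among $n$ are identified from tests that count the defectives in chosen pools. We study non-adaptive designs in which no pool holds more than $\rho$ items. The defective set is uniformly random and $k=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$. Counts are either exact or perturbed by independent additive noise $Z$, whose law is fixed, has an exponential moment, and overlaps the law of $Z+1$. We show that the number of tests needed for exact recovery with vanishing error is asymptotic to

$$\max\Big\{\frac{k\ln(n/k)}{C(\rho k/n)},\ \frac{n\ln n}{\rho\,\Gamma}\Big\},$$

where $C(t)$ is the information carried by a noisy Poisson count of mean $t$ and $\Gamma$ is a hypothesis testing exponent. For exact counts and $\rho=(n/k)^{\beta+o(1)}$ with $\beta<1$, the answer is instead $(\lfloor \frac1{1-\beta}\rfloor+1)n/\rho$. In that case our lower bound assumes $\rho\to\infty$ and excludes $\beta=\frac12,\frac23,\frac34,\dots$

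For every $\varepsilon>0$, these values are attained within a factor $1+\varepsilon$ with decoding time $O(n\log n)$. The time drops to $O(k^{1+\varepsilon})$ when $\rho k/n\to\infty$.

**Keywords:** Quantitative group testing, Size-constrained tests, Additive noise, Spatial coupling

## 1. Introduction

Quantitative group testing (QGT) asks for the $k$ defective items in a population of $n$, given tests that each report how many defectives a chosen pool contains. Pooled sequencing is a typical application (Cao et al., 2014). We work in the *combinatorial* model, where the defective set is a uniformly random $k$-subset, and in the *sublinear* regime $k=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$. All designs are *non-adaptive*.

When counts are exact and pools are unrestricted, the benchmark is

$$m_0\overset{\rm def}{=}\frac{2k}{\ln k}\ln\frac nk. \tag{1}$$

This many tests are asymptotically necessary (Djackov, 1975), and they suffice with exhaustive decoding (Feige and Lellouche, 2020; Gebhard et al., 2022a). Early efficient schemes, such as that of Karimi et al. (2019), use order $k\log n$ tests. Hahn-Klimroth and Müller (2022) and Hahn-Klimroth et al. (2023) brought this down to $\frac{1+\sqrt\alpha}{1-\sqrt\alpha}m_0$ with polynomial decoding time. Soleymani and Javidi (2024, Theorem 9) gave an explicit matrix with about $e\,m_0\log_2\log_2 k$ rows and decoding time $O(k^2+n\log^2k)$. Under Gaussian noise, Hahn-Klimroth and Kaaser (2022) and Li et al. (2026) analyzed efficient decoders with order $k\log n$ tests. The latter authors also gave order-matching bounds for exhaustive decoding.

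None of these results addresses a prescribed limit on pool size, although dilution imposes one in a laboratory. Such limits have been studied for Boolean group testing (Gandikota et al., 2019; Gebhard et al., 2022b; Price et al., 2021). We are not aware of a published sharp threshold for QGT under such a limit.

We strengthen the theorem of Soleymani and Javidi in this direction. Let $\rho$ be the limit and let $\lambda=\rho k/n$ be the mean count of a full pool. Counts may be exact, or carry any fixed additive noise that is *admissible* in the sense of Definition 2. Our contributions, stated precisely in Theorem 11, are as follows.

- **Number of tests.** We determine the leading term of the optimal number of tests as a function of $\rho$. The only exceptions concern exact counts, with $\rho$ bounded or $\rho=(n/k)^{1-1/j+o(1)}$ for an integer $j\ge2$.
- **Decoding complexity.** This number is attained within a factor $1+\varepsilon$ with decoding time $O(n\log n)$. The time is $O(k^{1+\varepsilon})$ if $\lambda\to\infty$, or if counts are exact and $\lambda$ has a positive limit.
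- **Comparison with earlier designs.** For $\lambda\to\infty$ the optimum is asymptotic to $m_0\ln k/\ln\lambda$. Hence pools of size $n^{1-\alpha+o(1)}$ already suffice to beat the test count of Soleymani and Javidi, and $\rho=n$ gives $(1+\varepsilon)m_0$ tests. In both cases our matrix is explicit, and with exact counts its decoder never returns a wrong vector.

Several ingredients are borrowed. Spatial coupling with score thresholds and a clean-up step was used for group testing by Coja-Oghlan et al. (2020); see also Coja-Oghlan et al. (2026) for threshold tests. Hahn-Klimroth and Müller brought coupling to QGT, and our scores for growing $\lambda$ are clipped versions of the weighted sums of Hahn-Klimroth et al. (2023). The tree search follows Cheraghchi and Nakos (2020) and Price et al. (2021). Two-term thresholds of the kind found here are known for noisy Boolean tests (Chen and Scarlett, 2025). Further credits appear where the ideas are used.

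Section 2 sets up the problem. Section 3 relates it to a channel with Poisson input and states the lower bound. Section 4 gives the constructions and the main theorem, and Section 5 concludes.

## 2. Problem Setting and a Single-Item Test

### 2.1. Notation

We write $H$, $I$ and $D(\cdot\|\cdot)$ for entropy, mutual information and relative entropy, all in nats. An event holds *w.h.p.* if it has probability $1-o(1)$. Implied constants may depend on every parameter that does not vary with $n$, except that the constants in $O(\eta)$ are absolute. We use Chernoff bounds also for sampling without replacement (Hoeffding, 1963).

Running times count arithmetic operations on test outcomes and on $O(\log n)$-bit integers. The decoder has random access to the tables describing the design.

### 2.2. Problem Setting

The vector $\boldsymbol x\in\{0,1\}^n$ is uniform among those of weight $k$. For a test matrix $\boldsymbol A\in\{0,1\}^{m\times n}$, the decoder observes $\boldsymbol y=\boldsymbol{Ax}+\boldsymbol z$ and must output $\boldsymbol x$. The entries of $\boldsymbol z$ are independent copies of a random variable $Z$, independent of $\boldsymbol x$. Let $P_0$ and $P_1$ be the laws of $Z$ and $Z+1$.

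**Definition 1** *A test matrix is $\rho$-limited if each row has at most $\rho$ ones.*

**Definition 2** *The noise is admissible if its law is known and independent of $n$, and one of the following holds:*

1. *$Z=0$;*
2. *$\mathbb EZ=0$, $\mathbb Ee^{c|Z|}<\infty$ for some $c>0$, and $P_0,P_1$ are not mutually singular.*

Gaussian noise, Laplace noise and uniform noise on $\{-1,0,1\}$ are examples. Throughout, the noise is admissible and $\rho=\rho(n)\in\{1,\dots,n\}$. We assume that the limits

$$\lambda\overset{\rm def}{=}\frac{\rho k}{n}\to\lambda_0\in[0,\infty],\qquad \frac{\ln\rho}{\ln(n/k)}\to\beta \tag{2}$$

exist, as they always do along a subsequence. For $N_t\sim{\rm Poi}(t)$ independent of $Z$, put $R_t=N_t+Z$ and

$$C(t)\overset{\rm def}{=}I(N_t;R_t),\qquad \Gamma\overset{\rm def}{=}\inf_P\ \max\Big\{D(P\|P_0),\ \frac{D(P\|P_1)}{\alpha}\Big\}, \tag{3}$$

where $P$ ranges over laws on $\mathbb R$.

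If $Z=0$, then $\Gamma=\infty$. Otherwise $\Gamma>0$ by Pinsker's inequality, and $\Gamma<\infty$ by taking $P$ proportional to $\min(P_0,P_1)$. For Gaussian noise of variance $\sigma^2$, one has $1/\Gamma=2\sigma^2(1+\sqrt\alpha)^2$. The threshold is

$$m^*\overset{\rm def}{=}\begin{cases}\Big(\Big\lfloor\dfrac1{1-\beta}\Big\rfloor+1\Big)\dfrac n\rho&\text{if }Z=0\text{ and }\beta<1,\\[3mm] \max\Big\{\dfrac{k\ln(n/k)}{C(\lambda)},\ \dfrac{n\ln n}{\rho\,\Gamma}\Big\}&\text{otherwise.}\end{cases} \tag{4}$$

From now on, $\eta>0$ is a small constant.

### 2.3. Deciding a Single Item

Two of our decoders end by examining one item at a time, when most of its tests are free of interference.

**Lemma 3** *There is a constant $c>0$ with the following property. Suppose we see $v+Z_1,\dots,v+Z_\Delta$, with independent noise, after at most $c\Delta$ of these values have been altered arbitrarily.*

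*(a) Let $Z\ne0$, $v\in\{0,1\}$ and $\Delta\ge(1+\eta)\ln n/\Gamma$, with $n$ large. Some rule finds $v$ with error probability at most $n^{-1-c}$ if $v=0$, and at most $k^{-1-c}$ if $v=1$.*

*(b) Some rule finds an arbitrary integer $v$ with error probability at most $2e^{-c\Delta}$. It never errs if $Z=0$.*

*Both rules take time $O(\Delta)$.*

**Proof:** (a) Fix $\Gamma/(1+\eta)<\Gamma_1<\Gamma_2<\Gamma$. Let $\mathcal D$ be the set of pairs $(a,b)$ such that some $P$ has $D(P\|P_0)\le a$ and $D(P\|P_1)\le b$. This set is nonempty, convex and upward closed, and it omits $(\Gamma_2,\alpha\Gamma_2)$. By separation, some $t\in[0,1]$ satisfies

$$\inf_{\mathcal D}\,[(1-t)a+tb]\ \ge\ (1-t+\alpha t)\Gamma_2 .$$

Since $a,b\ge0$ on $\mathcal D$, we can move $t$ into $(0,1)$ while keeping the infimum above $(1-t+\alpha t)\Gamma_1$. Taking $dP$ proportional to $dP_0^{1-t}dP_1^t$ then gives

$$-\ln\int dP_0^{1-t}dP_1^t>(1-t+\alpha t)\Gamma_1. \tag{5}$$

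The left side is the supremum of the same expression over finite partitions of $\mathbb R$ (van Erven and Harremoës, 2014). Borel sets can be approximated in measure by finite unions of intervals. Hence (5) also holds for the laws $\bar P_0,\bar P_1$ induced on some finite partition into intervals.

For every law $T$ on this partition, Jensen's inequality gives

$$(1-t)D(T\|\bar P_0)+tD(T\|\bar P_1)\ge-\ln\sum\bar P_0^{1-t}\bar P_1^t.$$

So the compact convex sets $\mathcal T_0=\{T:D(T\|\bar P_0)\le\Gamma_1\}$ and $\mathcal T_1=\{T:D(T\|\bar P_1)\le\alpha\Gamma_1\}$ are disjoint. A hyperplane separates them with a positive margin, and the rule reports the side on which the empirical law lies.

For small $c$, the rule is correct whenever the unaltered empirical law is in $\mathcal T_v$. By the method of types, this fails with probability at most $(\Delta+1)^{O(1)}e^{-\Delta\Gamma_1}$ if $v=0$, and at most $(\Delta+1)^{O(1)}e^{-\alpha\Delta\Gamma_1}$ if $v=1$.

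(b) Take $z_0$ in the support of $Z$, and $p$ with $\Pr[Z\le z_0-\frac12]<p<\Pr[Z<z_0+\frac12]$. Subtract $z_0$ from the empirical $p$-quantile and round. Hoeffding's inequality, applied to the two empirical frequencies, gives the claim. ■

## 3. Connection to a Channel with Poisson Input

The first term of (4) compares the entropy of $\boldsymbol x$ with the information $C(\lambda)$ in one test. We show that this information can be collected by looking for one additional defective at a time.

**Lemma 4**

*(a) For $t,\delta>0$, we have $0\le C(t+\delta)-C(t)\le\delta\,D(R_t+1\|R_t)<\infty$.*

*(b) As $t\to\infty$, $C(t)=\frac12\ln t+O(1)$.*

*(c) As $t\to0$, $C(t)\le H(N_t)=(1+o(1))\,t\ln(1/t)$, with equality in the first step if $Z=0$. If $Z\neq0$, then $\liminf_{t\to0} C(t)/t\ge\Gamma$.*

**Proof:** (a) Let $N'\sim{\rm Poi}(\delta)$ be independent of $(N_t,Z)$. The chain rule gives $C(t+\delta)-C(t)=I(N';N'+R_t)\ge0$. Replace $N'$ by a sum of $M$ independent Bernoulli$(\delta/M)$ variables $B_i$. By their independence, the information is then at most

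$$M\,I(B_1;B_1+R_t)\le\delta\,D(R_t+1\|R_t).$$

Let $M\to\infty$ and use lower semicontinuity. By data processing, the divergence is at most $\mathbb E\ln\frac{N_t+1}{t}<\infty$.

(b) We have $H(N_t)=\frac12\ln t+O(1)$ and $H(N_t\mid R_t)\le H(\lfloor Z\rfloor)<\infty$.

(c) The first claim is a direct calculation. For the second, $C(t)\ge\Pr[N_t=1]\,D(P_1\|R_t)$, and the law of $R_t$ tends to $P_0$. So the lower limit is at least $D(P_1\|P_0)\ge\Gamma$. ■

**Definition 5** *A $(w,\delta,s,J)$-score system, with $0<s<1$, consists of bounded functions $\phi_1,\dots,\phi_w$ such that*

$$\mathbb E\,e^{\phi_i(R_{i\delta})}=1\ \text{ for all } i,\qquad \prod_{i=1}^w\mathbb E\,e^{-s\phi_i(R_{i\delta}+1)}\le e^{-sJ}.$$

**Lemma 6** *Let $\lambda_0>0$. For large $n$ there is a score system with $J=(1-\eta)C(\lambda)/\delta$, in which $s$ and $\delta$ are constants and the $\phi_i$ are uniformly bounded and computable in constant time. If $\lambda_0<\infty$, then $w$ is a constant and $(1-\eta)\lambda_0\le w\delta<\lambda_0$. If $\lambda_0=\infty$, then $\delta=1$ and $w=\lfloor\lambda/2\rfloor$.*

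**Proof:** Suppose $\lambda_0<\infty$ and put $\delta=\lambda_0/(w+\frac12)$. For large $n$, Lemma 4(a) gives

$$0<C(\lambda_0/2)\le C(\lambda)\le C((w+1)\delta)\le C(\delta)+\delta\sum_{i=1}^wD(R_{i\delta}+1\|R_{i\delta}).$$

The term $C(\delta)$ tends to zero as $w$ grows. By the Donsker–Varadhan formula, the $i$th divergence is the supremum of $\mathbb E\phi(R_{i\delta}+1)$ over bounded step functions with $\mathbb Ee^{\phi(R_{i\delta})}=1$. For each such function,

$$-\tfrac1s\ln\mathbb Ee^{-s\phi(R_{i\delta}+1)}\to\mathbb E\phi(R_{i\delta}+1)\qquad(s\to0).$$

It suffices to choose $w$ large, then nearly optimal $\phi_i$, and then $s$ small.

Now suppose $\lambda_0=\infty$. Let $s=\eta/2$, $\psi(t)=\max(-1,\min(1,t))$ and $T_i=(R_i-i)/i$. Define

$$\phi_i(y)=\psi\big((y-i)/i\big)-\ln\mathbb Ee^{\psi(T_i)}.$$

For $|a|\le1$ and all real $t$, we have $e^{a\psi(t)}=1+at+a^2t^2/2+O(|t|^3)$. Also $\mathbb ET_i=0$, $\mathbb ET_i^2=1/i+O(i^{-2})$ and $\mathbb E|T_i|^3=O(i^{-3/2})$. Therefore

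$$-\tfrac1s\ln\mathbb Ee^{-s\phi_i(R_i+1)}=\frac1i-\frac s{2i}-\frac1{2i}+O(i^{-3/2}).$$

The sum over $i\le w$ is $\frac{1-s}2\ln w+O(1)$, which exceeds $J$ by Lemma 4(b). ■

No design can improve on (4), whatever decoder it uses.

**Theorem 7** *If $Z=0$ and $\beta<1$, assume that $\rho\to\infty$ and $\frac1{1-\beta}\notin\{2,3,\dots\}$. Every sequence of $\rho$-limited matrices from which $\boldsymbol x$ can be recovered w.h.p. has $m\ge(1-o(1))m^*$.*

The proof is in Appendix A.

## 4. Proposed Construction

We use three designs, according to the size of $\lambda$.

### 4.1. Small Pools

Let $\lambda_0=0$. The design has $\Delta$ independent rounds. Each round orders the items uniformly at random and cuts the order into $\lceil n/\rho\rceil$ pools of size at most $\rho$.

**Lemma 8** *For a suitable $\Delta$, this design has at most $(1+O(\eta))m^*$ tests, and $\boldsymbol x$ is recovered w.h.p. in time $O(n\log n)$.*

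**Proof:** Note that $n/\rho=k/\lambda\to\infty$, so rounding the number of pools is harmless.

Suppose $Z\neq0$. Take $\Delta=\lceil(1+\eta)\ln n/\Gamma\rceil$ and apply Lemma 3(a) to the outcomes of each item. In each round, an item meets another defective with probability at most $\lambda$. This happens in more than $c\Delta$ rounds with probability at most $2^\Delta\lambda^{c\Delta}=n^{-\omega(1)}$. A union bound finishes this case.

Suppose $Z=0$. If $\beta<1$, take $\Delta=\lfloor\frac1{1-\beta}\rfloor+1$. If $\beta=1$, take $\Delta=\lceil(1+\eta)\ln(n/k)/\ln\frac1{2\lambda}\rceil$, which tends to infinity. The number of tests is as claimed, by Lemma 4(c) in the second case. In both cases $2\le\Delta=O(\log n)$ and

$$\theta\overset{\rm def}{=}\frac nk(2\lambda)^\Delta\to0.$$

We use the peeling rule of Mashauri et al. (2023). If the unexplained count of a pool is zero, or equals its number of undecided items, then those items are decided. This rule never errs and runs in time $O(n\Delta)$.

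If it stalls, every pool with an undecided item has undecided items of both kinds. Move from an undecided non-defective to an undecided defective through round 1, return to an undecided non-defective through round 2, and repeat. This yields a cycle of $r$ distinct non-defectives and $r$ distinct defectives, with $1\le r\le k$. Each non-defective on it also meets a defective in every other round.

Fix such a sequence of items. In each round, reveal the positions of all defectives, and then those of the $r$ non-defectives in turn. Each of the latter falls in a prescribed pool with conditional probability at most $\rho/(n-2k)\le2\lambda/k$. The stalling probability is thus at most

$$\sum_{r\ge1}(nk)^r(2\lambda/k)^{2r}(2\lambda)^{(\Delta-2)r}=\sum_{r\ge1}\theta^r=o(1).\qquad■$$

### 4.2. Intermediate Pools

Let $\lambda_0>0$ and $\lambda\le e^{\sqrt{\ln n}}$, and take the score system of Lemma 6. If $Z\ne0$ and $\lambda_0<\infty$, set $L=1$. Otherwise let $L$ be any fixed positive integer.

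**Design.** Put $q=\lceil\exp((\ln n)^{2/3})\rceil$ and $\Lambda=w\lceil\ln n\rceil$. Divide the items into $\lceil k/(\Lambda\delta q)\rceil$ *blocks* of $\Lambda$ *compartments* each, with compartment sizes differing by at most one. The expected number of defectives in a compartment is $\delta q+O(1)$.

Place the items of each compartment at the leaves of a $Q$-ary tree of depth $L$, with a common $Q$ that is as small as possible. Then

$$Q^L=(1+o(1))\,\delta q\,n/k,\qquad L\ln Q=(1+o(1))\ln(n/k).$$

For a node $j$, let $v_j$ be the number of defectives below it, and call $j$ *occupied* if $v_j>0$. Set

$$d=\Big\lceil\max\Big\{\frac{(1+6\eta)\ln Q}{J},\ \frac{(1+\eta)\ln n}{w\Gamma}\Big\}\Big\rceil,\qquad\Delta=wd. \tag{6}$$

Here $d\to\infty$ and $\Delta=q^{o(1)}$. If $\lambda_0<\infty$, then $\Delta=\Theta(\log n)$. If $\lambda_0=\infty$, then $\Delta/\log n\to\infty$.

Each block has separate tests for each depth $1,\dots,L$. They are arranged in *positions* $1,\dots,\Lambda+w-1$, and each position has $d$ rounds of $q$ pools. A node of that depth in compartment $c$ joins one uniformly random pool in every round of positions $c,\dots,c+w-1$, bringing all items below it. All choices are independent.

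To simplify the right boundary, we also draw placements for fictitious compartments $\Lambda+1,\dots,\Lambda+w-1$. Each has $\lfloor\delta q\rfloor$ nodes with $v_j=1$. These exist only in the decoder's tables.

**Decoder.** Each block is decoded depth by depth. The *candidates* are the children of the nodes found to be occupied at the previous depth, starting from all roots. There are two passes.

1. Add the fictitious contributions to the outcomes. For $c=1,\dots,\Lambda$, give each candidate $j$ of compartment $c$ the score $\sum_{i=1}^w\sum_a\phi_i(y_a)$. Here $a$ runs over the $d$ pools of $j$ at position $c+i-1$, and $y_a$ is the current residual outcome. Set $\hat v_j=1$ if the score exceeds $(1+3\eta)\ln Q$, and $\hat v_j=0$ otherwise. Subtract these estimates from the residuals before moving to $c+1$.
2. For each candidate $j$, take its $\Delta$ original outcomes and subtract the estimated contributions of all other candidates. Determine $v_j$ by Lemma 3(a) if $Z\ne0$ and $\lambda_0<\infty$, and by Lemma 3(b) otherwise.

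The decoder stops if it finds more than $2\Lambda\delta q$ occupied nodes at one depth of a block.

**Lemma 9** *This design has at most $(1+O(\eta))m^*$ tests. W.h.p. it is $\rho$-limited and the decoder recovers $\boldsymbol x$. The decoding time is at most $k(n/k)^{1/L}n^{o(1)}$. It is $O(n\log n)$ when $L=1$ and $\lambda_0<\infty$.*

**Proof:** *Step 1: tests, pool sizes and time.* There are $(1+o(1))Ldk/\delta$ tests. If $L>1$, the first term in (6) is the larger one for large $n$. The claimed count therefore follows from Lemma 6.

The number of nodes in a pool of depth $\ell$ is dominated by ${\rm Bin}(wQ^\ell,1/q)$, whose mean is $n^{\Omega(1)}$. So w.h.p. every pool has at most $(1+o(1))w\delta n/k\le\rho$ items.

The decoder spends time $O(\Delta)$ per candidate. There are $O(kQ)$ candidates in total, and $O(n)$ when $L=1$.

*Step 2: balance.* By Chernoff's bound, w.h.p. every compartment has $\delta q\pm q^{2/3}$ defectives. Given these numbers, reveal the defectives of a block one at a time. Each falls below an already occupied node of depth one with probability $O(q/Q)$. For a large constant $K$, the probability of $K$ such events is at most $(n^{o(1)}/Q)^K\le n^{-2}$.

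Hence, w.h.p., in every block and at every depth from $1$ to $L$, the nodes with $v_j\ge2$ number at most $K$ and hold at most $2K$ defectives. Call these nodes *multiple*.

Fix such an $\boldsymbol x$, a block and a depth. Let $\mathcal U$ be the set of children of the truly occupied nodes at the previous depth. This set is determined by $\boldsymbol x$. It has size at most $Qn^{o(1)}$, and only $n^{o(1)}$ of its nodes are occupied.

Two nodes share $t$ or more pools with probability at most $(\Delta/q)^t$. So, with probability $1-n^{-\omega(1)}$,

$$\text{any two nodes of }\mathcal U\text{ share at most }\sqrt{\ln n}\text{ pools.} \tag{7}$$

*Step 3: few scores are misleading.* Let $S_j$ be the score that $j$ would receive if the true contributions of all earlier compartments were subtracted. Call $j\in\mathcal U$ *risky* if

$$v_j=0\text{ and }S_j\ge(1+2\eta)\ln Q,\qquad\text{or}\qquad v_j=1\text{ and }S_j\le(1+4\eta)\ln Q.$$

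We claim that fewer than $K$ nodes are risky, with probability $1-O(n^{-2})$.

Fix a set $F\subseteq\mathcal U$ of $K$ nodes that are not multiple. For a pool $a$, let $r_c(a)$ be its noise plus its number of nodes outside $F$ that have $v_j=1$ and lie in a compartment $c$ or later. Fictitious nodes are included. For $j\in F$ in compartment $c$, put

$$\tilde S_j=\sum_i\sum_a\phi_i(r_c(a)+v_j),$$

with the same ranges as in the score. On (7), $|S_j-\tilde S_j|=O(\sqrt{\ln n})$.

Consider a round at position $c+i-1$. The values $r_c(a)$ involve $i\delta q+O(wq^{2/3})$ nodes, each placed uniformly among $q$ pools. Thus each $r_c(a)$ is within $O(wq^{-1/3})$ of $R_{i\delta}$ in total variation. The two averages over the pools of this round,

$$\frac1q\sum_ae^{\phi_i(r_c(a))}\qquad\text{and}\qquad\frac1q\sum_ae^{-s\phi_i(r_c(a)+1)},$$

change by $O(1/q)$ when one of $O(wq)$ independent placements or noise values changes. By McDiarmid's inequality, they are within $q^{-1/4}$ of their means, except with probability $e^{-\Omega(\sqrt q/w)}=n^{-\omega(1)}$. They then match the expectations in Definition 5 up to factors $1+O(q^{-1/4})$.

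Condition on the noise and on all placements outside $F$, and suppose these estimates hold for all $c$ and all rounds. The variables $\tilde S_j$, $j\in F$, are now independent, and each is a sum of independent terms. Since $\Delta q^{-1/4}\to0$,

$$\mathbb Ee^{\tilde S_j}\le2\ \text{ if }v_j=0,\qquad\mathbb Ee^{-s\tilde S_j}\le2e^{-sdJ}\ \text{ if }v_j=1.$$

Markov's inequality and (6) give, respectively,

$$\Pr[\tilde S_j\ge(1+\eta)\ln Q]\le2Q^{-1-\eta},\qquad\Pr[\tilde S_j\le(1+5\eta)\ln Q]\le2Q^{-s\eta}.$$

On (7), a risky node of $F$ satisfies the corresponding event. Summing over the $n^{O(1)}$ sets $F$, the probability of $K$ risky nodes is at most

$$\big(2|\mathcal U|Q^{-1-\eta}+n^{o(1)}Q^{-s\eta}\big)^K+n^{-\omega(1)}.$$

This is $O(n^{-2})$ when $K$ is a large enough constant.

*Step 4: errors do not spread.* Suppose the previous depth was decoded correctly, so that the candidate set is $\mathcal U$. Assume (7) and the claim of Step 3. We show by induction on $c$ that $\hat v_j\ne v_j$ only if $j$ is risky or multiple.

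By the induction hypothesis, at most $2K$ earlier estimates are wrong. By (7), they affect at most $2K\sqrt{\ln n}$ pools of a candidate $j$. Its computed score is therefore $S_j+o(\ln Q)$. This is on the correct side of the threshold unless $j$ is risky or multiple.

It follows that, in the second pass, all but $O(\sqrt{\ln n})=o(\Delta)$ of the values for $j$ equal $v_j$ plus noise. So Lemma 3 applies. With rule (a) we have $L=1$, and the error probabilities over all blocks sum to $O(n^{-c}+k^{-c})$. With rule (b), each error probability is zero or $n^{-\omega(1)}$. A union bound over blocks and depths completes the proof. ■

### 4.3. Large Pools

Let $\lambda>e^{\sqrt{\ln n}}$. Like Soleymani and Javidi, we combine a triangular family of functions with a BCH-type code. The functions are a signed variant of those of Lindström (1971) and Bshouty (2009). The saving comes from giving each item a whole integer weight, so that little information is spent on carries. Noise is removed with a Hadamard matrix, a device also used for perturbed counts by Li and Wang (2021).

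**Lemma 10** *There is an explicit $\rho$-limited matrix with at most $(1+O(\eta))m^*$ rows from which $\boldsymbol x$ is recovered w.h.p. in time $k^{1+o(1)}$. If $Z=0$, then on every input the decoder either returns $\boldsymbol x$ or reports failure.*

**Proof:** *Labels.* Split the items into *buckets* of size $N=\lceil(n/k)\ln^2n\rceil$. W.h.p. each holds at most $g=\lceil(1+\eta)\ln^2n\rceil$ defectives. Let $p$ be the least prime above $e^{\sqrt{\ln n}}$ and let $h=\lceil\ln N/\ln p\rceil$.

Give the items of a bucket distinct elements $\xi\in\mathbb F_{p^h}$. Write $(\xi,\xi^2,\dots,\xi^g)$ as $gh$ coordinates in $\{0,\dots,p-1\}$. The *label* of the item is the integer with these digits in base $gp$.

Adding at most $g$ labels causes no carries, so the sum reveals the first $g$ power sums of the elements. Given the number of summands, Newton's identities yield the polynomial with these elements as roots, since $p>g$. Constructing the field (Shoup, 1990) and finding the roots (Berlekamp, 1970) take deterministic time polynomial in $p,h,g$, which is $n^{o(1)}$.

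*A signed matrix.* Let $\nu=\lfloor\log_2(\lambda/\ln^6n)\rfloor$ and $\ell=\lfloor(1-\eta)\nu/2\rfloor$. A *group* has one bucket for each $a\subseteq\{1,\dots,\nu\}$ with $|a|\ge\ell$. It thus has $(1-o(1))2^\nu$ buckets. For $S\subseteq\{1,\dots,\nu\}$ define

$$f_{a,r}(S)=\begin{cases}(-1)^{|S\cap a|}&\text{if $r$ is the largest element of }S\cap a,\\0&\text{otherwise.}\end{cases}$$

List $a$ as $r_0<r_1<\cdots$. For an integer $0\le u<2^\ell$ with binary digits $u_i$, put $f_a^u=\sum_iu_if_{a,r_i}$. The summands have disjoint supports, so $f_a^u$ takes values in $\{0,\pm1\}$. Moreover,

$$\sum_{S\subseteq a}(-1)^{|S|}f_{a'}^u(S)=\begin{cases}u&\text{if }a'=a,\\0&\text{if }a\not\subseteq a'.\end{cases} \tag{8}$$

The first case holds because $2^i$ subsets of $a$ have largest element $r_i$. In the second, the terms cancel along a coordinate in $a\setminus a'$.

In base $2^\ell$, a label has $T=\lceil gh\log_2(gp)/\ell\rceil$ digits. Append one more digit equal to $1$. Let $\boldsymbol B$ be the matrix whose column for an item of bucket $a$ stacks the vectors $f_a^u$ over these $T+1$ digits $u$.

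To decode a group from its image under $\boldsymbol B$, process the buckets in decreasing order of $|a|$, subtracting those already decoded. By (8), we obtain each digit sum of the current bucket. These give its label sum and its exact number of defectives. If that number exceeds $g$, report failure. Otherwise decode the bucket. By induction, no wrong answer is produced.

For fixed $r$, the matrix $(f_{a,r}(S))_{S,a}$ over all subsets is a Kronecker product of $\nu$ matrices of size $2\times2$. So is the transform in (8). Each can be applied in time $O(\nu2^\nu)$. Handling all sets $a$ of equal size together, a group is decoded in time $2^\nu n^{o(1)}$.

*Binary tests.* Let $b\in[\ln^2n,2\ln^2n)$ be a power of two. Let $\boldsymbol H$ be the Sylvester–Hadamard matrix of order $b$ without its all-ones column. We test $b-1$ groups at a time with the binary matrix

$$\boldsymbol T=\tfrac12\big(\boldsymbol 1_{b\times(b-1)}\otimes|\boldsymbol B|+\boldsymbol H\otimes\boldsymbol B\big),$$

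where the absolute value is entrywise. Orthogonality gives

$$\tfrac2b(\boldsymbol H^T\otimes\boldsymbol I)\,\boldsymbol T=\boldsymbol I\otimes\boldsymbol B.$$

Each transformed noise value has the form $\frac2b\sum_{i\le b}\pm Z_i$. Its magnitude is below $\frac12$ except with probability $e^{-\Omega(b)}=n^{-\omega(1)}$. Rounding therefore recovers the image of every group w.h.p., and always if $Z=0$.

One copy of $\boldsymbol T$ covers at most $b2^\nu N\le4\rho/\ln^2n$ items. So the limit is respected, and padding the last copy has negligible cost. The number of tests is

$$(1+o(1))\frac nN\,T=(1+o(1))\,\frac{1+\eta}{1-\eta}\cdot\frac{2k\ln(n/k)}{\ln\lambda}.$$

Lemma 4(b) completes the proof. ■

### 4.4. Our Construction

We select the design according to $\lambda$ and obtain the main result.

**Theorem 11** *Fix $\alpha\in(0,1)$, $\varepsilon>0$ and an admissible noise law. Let $k=\lfloor n^\alpha\rfloor$, let $\boldsymbol x$ be uniform among binary vectors of weight $k$, and let $\rho$ satisfy (2).*

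*(a) For large $n$ there is a $\rho$-limited matrix with at most*

$$(1+\varepsilon)\,m^*$$

*rows, with $m^*$ as in (4), from which $\boldsymbol x$ is recovered with probability $1-o(1)$ in time $O(n\log n)$.*

*(b) If $\lambda_0=\infty$, or if $Z=0$ and $\lambda_0>0$, the decoding time is also $O(k^{1+\varepsilon})$.*

*(c) If $\lambda>e^{\sqrt{\ln n}}$, the matrix is explicit. If in addition $Z=0$, the decoder never returns a wrong vector.*

*(d) No $\rho$-limited design with at most $(1-\varepsilon)m^*$ rows has error probability $o(1)$. When $Z=0$ and $\beta<1$, this part assumes $\rho\to\infty$ and $\frac1{1-\beta}\notin\{2,3,\dots\}$.*

**Proof:** Take $\eta$ small in terms of $\varepsilon$. Use Lemma 8 if $\lambda_0=0$, Lemma 10 if $\lambda>e^{\sqrt{\ln n}}$, and Lemma 9 otherwise. Where $L$ is free, choose it so large that $k(n/k)^{1/L}n^{o(1)}\le\min\{n,k^{1+\varepsilon}\}$.

For the two random designs, averaging gives a fixed realization that is $\rho$-limited and has error probability $o(1)$. This proves (a)–(c). Part (d) is Theorem 7. ■

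## 5. Conclusion

For admissible noise, and outside the boundary cases of Theorem 11(d), we have found the asymptotic cost of limiting the pool size. Fast decoding adds nothing to this cost at first order.

For example, $\ln\lambda=\ln k/(2\log_2\log_2k)$ gives pools of size $n^{1-\alpha+o(1)}$ and $(2+\varepsilon)m_0\log_2\log_2k$ tests, fewer than in Soleymani and Javidi (2024). Reaching $O(m_0)$ tests requires $\lambda\ge n^{\Omega(1)}$. For constant $\lambda$ and Gaussian noise of variance $\sigma^2$, the threshold is

$$k\ln n\cdot\max\Big\{\frac{1-\alpha}{C(\lambda)},\ \frac{2\sigma^2(1+\sqrt\alpha)^2}{\lambda}\Big\}.$$

The results are asymptotic, and we make no claim for moderate $n$. The designs for $\lambda\le e^{\sqrt{\ln n}}$ come from the probabilistic method. Explicit designs in that range and the excluded noiseless cases are not settled here.

## Appendix A. Proof of Theorem 7

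Let $X$ be the defective set. The *degree* of an item is the number of its tests. We prove three bounds and then combine them. In the arguments by contradiction, $\varepsilon>0$ is a small constant and we pass to a subsequence.

**The information bound.** Let $M_a$ be the count in test $a$. It is hypergeometric, with mean and variance at most $\lambda$. As in Li et al. (2026), Fano's inequality gives

$$(1-o(1))\,k\ln(n/k)\le\sum_aI(M_a;M_a+Z).$$

If $\lambda_0>0$ or $Z=0$, each term is at most $(1+o(1))C(\lambda)$, uniformly in $a$. There are three cases.

- If $\lambda_0=\infty$, use $H(M_a)\le\frac12\ln\big(2\pi e(\lambda+\frac1{12})\big)$ and Lemma 4(b).
- If $\lambda_0=0$ and $Z=0$, use Lemma 4(c) and the bound $H(M_a)\le(1+\lambda)\ln(1+\lambda)-\lambda\ln\lambda$.
- If $0<\lambda_0<\infty$, couple $M_a$ with a Poisson variable $N'$ of the same mean so that $W=M_a-N'$ is zero w.h.p. Since $\mathbb E|W|=O(1)$, we have $H(W)=o(1)$. Now $H(M_a)\le H(N')+H(W)$ and $H(M_a\mid M_a+Z)\ge H(N'\mid N'+Z)-H(W)$. By monotonicity of $C$, the term is at most $C(\lambda)+o(1)$.

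Thus

$$m\ge(1-o(1))\frac{k\ln(n/k)}{C(\lambda)}\qquad\text{if }\lambda_0>0\text{ or }Z=0. \tag{9}$$

**The noise bound.** We show that

$$m\ge(1-o(1))\frac{n\ln n}{\rho\,\Gamma}\qquad\text{if }Z\ne0\text{ and }\lambda_0<\infty. \tag{10}$$

Suppose $m\rho\le(1-3\varepsilon)n\ln n/\Gamma$. Then the set $V$ of items of degree at most $\Delta_0=(1-2\varepsilon)\ln n/\Gamma$ has size at least $\varepsilon n$. By (3), there is a fixed law $P$ with

$$\Delta_0D(P\|P_0)\le(1-\varepsilon)\ln n,\qquad\Delta_0D(P\|P_1)\le(1-\varepsilon)\alpha\ln n. \tag{11}$$

Condition on $X\cap V\ne\emptyset$, which holds w.h.p., and consider a modified experiment. Choose $j^*$ uniformly from $X\cap V$. In each test of $j^*$, replace its contribution plus the noise, which has law $P_1$, by an independent sample from $P$.

*Every decoder fails with probability at least $\varepsilon-o(1)$ in the modified experiment.* Given $X\setminus\{j^*\}$, the item $j^*$ is uniform on at least $\varepsilon n-k$ possibilities. Subtract the known contributions from the outcomes. For each value of $j^*$, the residual vector has divergence at most $\Delta_0D(P\|P_0)$ from $P_0^{\otimes m}$. It therefore carries at most $(1-\varepsilon)\ln n$ nats about $j^*$, and Fano's inequality applies.

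*The modification changes the law of $(X,\boldsymbol y)$ by $o(1)$ in total variation.* We use a soft-covering argument in the manner of Han and Verdú (1993). W.h.p. $|X\cap V|\ge\varepsilon k/2$ and every test has at most $\ln^2n$ defectives. Fix such an $X$, and join two items of $X\cap V$ if they share a test.

This graph has maximum degree $O(\ln^3n)$, so it has a proper coloring with $O(\ln^3n)$ colors. Classes smaller than $k/\ln^4n$ contain a vanishing fraction of its vertices. By convexity of total variation, it suffices to treat $j^*$ uniform on one class $G$ with $|G|\ge k/\ln^4n$.

The likelihood ratio of the modified law to the original one is then $|G|^{-1}\sum_{j\in G}L_j$, where $L_j$ is a product of at most $\Delta_0$ factors $dP/dP_1$. The members of $G$ have disjoint tests, so under the original law the $L_j$ are independent with mean one.

Put $\tau=k^{1-\varepsilon/2}$. The quantity $\mathbb E[L_j\mathbf 1\{L_j>\tau\}]$ is the probability that a sum of at most $\Delta_0$ independent copies of $\ln(dP/dP_1)$, sampled under $P$, exceeds $\ln\tau$. By (11) and the strong law of large numbers, it is $o(1)$ uniformly in $j$.

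The average of the truncated variables $L_j\mathbf 1\{L_j\le\tau\}$ thus has mean $1-o(1)$ and variance at most $\tau/|G|=o(1)$. So the likelihood ratio tends to one in $L^1$. The decoder therefore also fails with probability at least $\varepsilon-o(1)$ in the original experiment, which proves (10).

**The degree bound.** Let $Z=0$, $\beta<1$ and $d=\lfloor\frac1{1-\beta}\rfloor$. Suppose $m\le(1-\varepsilon)(d+1)n/\rho$. The set $V$ of items of degree at most $d$ then has size at least $\varepsilon n$.

First let $\beta>0$. By assumption $d(1-\beta)<1$. Reveal $X\setminus V$. The remaining defectives form a uniform $k'$-subset of $V$, and w.h.p. $k'\ge\varepsilon k/2$. Their outcome vector has nonnegative integer entries with sum at most $dk'$. Its number of possible values is at most

$$\binom{m+dk'}{dk'}\le(n/k)^{(d(1-\beta)+o(1))k'}.$$

This is a vanishing fraction of $\binom{|V|}{k'}\ge(\varepsilon n/k)^{k'}$, so recovery fails w.h.p.

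Now let $\beta=0$ and $\rho\to\infty$, so that $d=1$. The items of $V$ have at most $m+1=o(n)$ distinct columns. Hence there are $\Omega(n)$ disjoint pairs with equal columns, and w.h.p. some pair contains exactly one defective. Swapping within the first such pair is an involution that preserves the outcomes. The success probability is therefore at most $\frac12+o(1)$.

**Combining the bounds.** The degree bound covers the first line of (4), and (9) covers the rest of the noiseless case. Let $Z\neq0$. If $0<\lambda_0<\infty$, both (9) and (10) hold. If $\lambda_0=\infty$, the first term of the maximum dominates by Lemma 4(b), and (9) applies. If $\lambda_0=0$, the second term dominates by Lemma 4(c), and (10) applies. ■
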